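# DEPTH–WIDTH TRADE-OFFS FOR SELECTIVE DIAGONAL CDES ON TENSOR TRAIN SIGNATURE FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An order-$K$ signature functional of Tensor Train (TT) rank $R$ on $d$ inputs can require $\min(d,R)^{\lfloor K/2\rfloor}$ diagonal channels. This known separation assumes independent channels, gates that act linearly on the path, and a linear read-out. We remove all three assumptions. Our comparison class has $L$ densely coupled layers of diagonal channels, with arbitrary internal depth, arbitrary smooth gates and an arbitrary continuous read-out. For all fixed $d,R\ge2$ and $L\ge1$, almost every TT functional requires width $\exp(\Omega(K^{1/L}))$ for exact representation. A construction matches this exponent up to a factor $(\log K)^{1-1/L}$. When $d\ge2R$ and $R$ grows faster than any power of $K$, we also determine the leading constant: the optimal width is $R^{(1+o(1))(K/2)^{1/L}}$. The proof follows, layer by layer, the Lie brackets that a model cannot detect.

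## 1 INTRODUCTION

Diagonal transitions make selective state-space models cheap to evaluate, but they limit how the state can combine input channels. Anonymous (2026) quantified this limitation when introducing the Tensor-Decoupled controlled differential equation (TD-CDE). Their Theorem 4.1 gives an order-$K$ signature functional that one TD-CDE module of bond dimension $R$ computes, while a diagonal model needs $q^{\lfloor K/2\rfloor}$ channels, where $q=\min(d,R)$.

That theorem identifies a diagonal model with a CP decomposition. The identification fails once the model has nonlinear gates, mixing between layers, or a nonlinear read-out. Remark I.4 of that paper explicitly excludes nonlinear gates and densely coupled stacks. These ingredients matter: we show that each additional layer changes the power of $K$ in the exponent.

We make three contributions:

1. **A separation for nonlinear models:** For all $d,R\ge2$, one layer needs exponential width, whatever its smooth gates and continuous read-out.
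2. **A trade-off for densely coupled stacks:** For fixed $d,R,L$, the optimal width is $\exp(K^{1/L+o(1)})$. For $R\ge K$, our bounds on its logarithm agree up to an absolute constant factor and an additive $O(\log R)$, uniformly in $L$.
3. **The exact exponent at large rank:** For large $R$ and $d\ge 2R$, the optimal width is $R^{(1+o(1))(K/2)^{1/L}}$.

## 2 RELATED WORK

**Separations between Tensor Formats** Cohen et al. (2016) separated the hierarchical and CP formats by matricization. Khrulkov et al. (2018) proved the bound $q^{K/2}$ for almost every tensor in the TT format of Oseledets (2011), and Buczyńska (2018) treated all binary trees. Anonymous (2026) transferred the TT bound to path functionals and is the closest earlier work. These results bound CP rank, which does not control the width of our models.

**Expressivity of Diagonal State-Space Models** Muca Cirone et al. (2024) described the limitations of one diagonal layer and showed that chaining layers recovers signature terms. Berndt et al. (2026) give a width lower bound for diagonal selective models that is linear in the sequence length. Lie-algebraic analysis of cascades goes back to Krener (1977), and Heo et al. (2026) use it to study the depth of sequence models. Our layers compute every signature functional when they are wide enough, so the obstruction here concerns width.

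**Iterated Matrix Multiplication** The odd–even matricization of a matrix product is due to Nisan & Wigderson (1997). Tavenas et al. (2022) proved trade-offs with exponent of order $K^{1/L}$ for homogeneous non-commutative formulas of constant product depth $L$. Those formulas have no counterpart of our arbitrary gates and read-out.

**Control Theory and Algebra** Testing a realization on Lie polynomials is the idea behind the Lie rank of Fliess (1983). We also use the orbit theorem of Sussmann (1973). Division algebras were used in generic-rank arguments by Ivanyos et al. (2017), in a different setting.

## 3 METHOD

**Scope.** The results concern exact representation by continuous-time models. Inputs are piecewise-linear paths $\omega:[0,1]\to\mathbb R^d$ with $\omega_0=0$. Throughout, $K,d,R\ge2$, $q=\min(d,R)$, and logarithms are natural.

### 3.1 Tensor Train targets

Real $R\times R$ cores $G^{(j)}_i$, with $j\in[K]$ and $i\in[d]$, define

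$$\mathcal W_{i_1\dots i_K}=\big(G^{(1)}_{i_1}\cdots G^{(K)}_{i_K}\big)_{11},\qquad F_{\mathcal W}(\omega)=\big\langle\mathcal W,\mathrm{Sig}(\omega)^{(K)}_{0,1}\big\rangle .\tag{1}$$

These are the tensors of TT rank at most $R$. One TD-CDE module computes $F_{\mathcal W}$ with $KR$ states and $O(KdR^2)$ parameters. "Almost every" refers to Lebesgue measure on the cores.

### 3.2 Deep selective diagonal stacks

Put $\omega^0_t=t$ and $z^{(0)}_t=(t,\omega_t)$. A *stack of depth $L$ and width $N$* has row-vector states $h^{(\ell)}\in\mathbb C^N$, $\ell\in[L]$, with fixed initial values. They evolve by

$$dh^{(\ell)}_t=\sum_{i=0}^d\Big(h^{(\ell)}_tA^{(\ell)}_i\big(z^{(\ell-1)}_t\big)+b^{(\ell)}_i\big(z^{(\ell-1)}_t\big)\Big)\,d\omega^i_t,\qquad z^{(\ell)}=\big(z^{(\ell-1)},h^{(\ell)}\big).\tag{2}$$

The gates $A^{(\ell)}_i,b^{(\ell)}_i$ are arbitrary $C^\infty$ functions of the real coordinates of $z^{(\ell-1)}$, except that $A^{(\ell)}_i$ is upper bidiagonal. The output is $\Psi(z^{(L)}_1)$ for an arbitrary continuous function $\Psi$. Solutions exist globally because each layer is affine in its own state.

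A layer is thus a collection of scalar chains. The diagonal carries selective decay and rotation, and the superdiagonal feeds each state into the next one in its chain. The class contains:

- the diagonal models of Anonymous (2026) with $H$ channels, for which $L=1$, $N=HK$, the gates are constant and $\Psi$ is linear;
- ordinary selective diagonal layers, whose chains have length one;
- dense projections, smooth networks and residual connections between layers, which are absorbed into the gates.

Let $N_L(\mathcal W)\ge1$ be the least width of a depth-$L$ stack that computes $F_{\mathcal W}$ on all inputs.

## 4 THEORETICAL ANALYSIS

### 4.1 Stack width versus TT rank

**Theorem 4.1** (Spatial separation at every depth). *There are absolute constants $c,C>0$ such that, for all $K,d,R\ge2$, almost every choice of cores, and every $L\ge1$,*

$$\log N_L(\mathcal W)\ \ge\ c\,\big(K\log q\,(\log R)^{L-1}\big)^{1/L}-\log(KR).\tag{3}$$

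*For every choice of cores,*

$$\log N_L(\mathcal W)\ \le\ C\,\big(K\log q\,(\log (KR))^{L-1}\big)^{1/L}+C\log(KR).\tag{4}$$

For $L=1$ the optimal width is therefore $q^{\Theta(K)}$, up to polynomial factors in $KR$. Proofs are in Appendices B.1 and B.2.

### 4.2 The leading constant

**Theorem 4.2** (Exact exponent). *Fix $L$ and let $K,R\to\infty$ with $d\ge2R$. For almost every choice of cores,*

$$N_L(\mathcal W)\ \ge\ R^{(1-o(1))(K/2)^{1/L}}.$$

*If $L=1$ or $\log K=o(\log R)$, then also $N_L(\mathcal W)\le R^{(1+o(1))(K/2)^{1/L}}$.*

*If $d\ge R^2$ and the first layer is required to have constant gates, both statements hold with $K$ in place of $K/2$.*

The proof is in Appendix B.3. For general $d$ and $R$, we may apply the theorem with bond dimension $\lfloor q/2\rfloor$. As $K,q\to\infty$, this gives a tensor of TT rank at most $R$ that needs width $q^{(1-o(1))(K/2)^{1/L}}$. In particular, the exponent $K/2$ of the known separation survives arbitrary smooth gates and continuous read-outs.

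### 4.3 Depth at polynomial width

**Corollary 4.3.** *Fix $d,R\ge2$. For almost every choice of cores, width $K^{O(1)}$ requires $L\ge(1-o(1))\log K/\log\log K$. For every choice of cores, $\lceil\log_2(K+1)\rceil$ layers of width $O(K^3R^2)$ suffice.*

## 5 CONCLUSION

The advantage of TT coupling over diagonal channels persists under nonlinear gating, nonlinear read-out and any fixed number of dense mixing stages. With $L$ layers, the cost of replacing one TT module is $\exp(K^{1/L+o(1)})$. Two questions remain open: the factor $(\log K)^{1-1/L}$ between (3) and (4) at constant rank, and the corresponding trade-off for approximation.

## REFERENCES

A. Agrachev and Y. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

Anonymous. Decoupling time and space in selective CDEs using Tensor Train decomposition. Submission to ICLR 2027, 2026.

T. Berndt, E. Farjallah, L. Seute, R. Saqur, B. Walker, and J. Stühmer. Universal time series generation with neural controlled differential equations. arXiv:2605.28507, 2026.

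W. Buczyńska. The Hackbusch conjecture on tensor formats, part two. arXiv:1802.00222, 2018.

N. Cohen, O. Sharir, and A. Shashua. On the expressive power of deep learning: A tensor analysis. *COLT*, 2016.

M. Fliess. Réalisation locale des systèmes non linéaires, algèbres de Lie filtrées transitives et séries génératrices non commutatives. *Inventiones Mathematicae*, 71, 1983.

G. Heo et al. Why depth matters in parallelizable sequence models: A Lie algebraic view. Preprint, 2026.

G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam. Non-commutative Edmonds' problem and matrix semi-invariants. *Computational Complexity*, 26, 2017.

V. Khrulkov, A. Novikov, and I. Oseledets. Expressive power of recurrent neural networks. *ICLR*, 2018.

A. J. Krener. A decomposition theory for differentiable systems. *SIAM Journal on Control and Optimization*, 15, 1977.

N. Muca Cirone, A. Orvieto, B. Walker, C. Salvi, and T. Lyons. Theoretical foundations of deep selective state-space models. *NeurIPS*, 2024.

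N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6, 1997.

I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33, 2011.

R. S. Pierce. *Associative Algebras*. Springer, 1982.

C. Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.

H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Transactions of the AMS*, 180, 1973.

S. Tavenas, N. Limaye, and S. Srinivasan. Set-multilinear and non-commutative formula lower bounds for iterated matrix multiplication. *STOC*, 2022.

## A PRELIMINARIES

### A.1 Standard results

Let $\mathfrak g=\bigoplus_{g\ge1}\mathfrak g_g$ be the free Lie algebra on the standard basis $x_1,\dots,x_d$ of $\mathbb R^d$, viewed inside the tensor algebra. We use three facts.

1. **Witt's formula** (Reutenauer, 1993). We have $\dim\mathfrak g_g=\frac1g\sum_{k\mid g}\mu(k)d^{g/k}$. Hence $\dim\mathfrak g_g\ge(d^g-2d^{g/2})/g\ge d^{g/2}$ for $g\ge6$.
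2. **The orbit theorem** (Sussmann, 1973; Agrachev & Sachkov, 2004, Chapter 5). Let $\mathcal P$ be the group generated by the flows of complete smooth vector fields $X_1,\dots,X_d$. Each orbit $O$ is an immersed submanifold, and $T_zO=\operatorname{span}\{(\Phi_*X_i)(z):\Phi\in\mathcal P,\ i\in[d]\}$.
3. **Division algebras** (Pierce, 1982, Chapters 15 and 18). For every $R$ there is a division algebra $\mathcal D$ over $\mathbb Q$ with $\mathcal D\otimes_{\mathbb Q}\mathbb C\cong\mathbb C^{R\times R}$. Being the rational span of a basis, $\mathcal D$ is Zariski dense in $\mathbb C^{R\times R}$.

### A.2 The target representation

A *vertex* is a pair $(s,\alpha)\in\{0,\dots,K\}\times[R]$, and $s$ is its *level*. We use matrices indexed by vertices and write $E_{uv}$ for the elementary ones.

Let $\rho(x_i)$ have the block $G^{(s+1)}_i$ from level $s$ to level $s+1$, for each $s$, and zeros elsewhere. Extend $\rho$ to a homomorphism of the tensor algebra. If $\xi$ has degree $g$, the only possibly nonzero blocks of $\rho(\xi)$ go from level $s$ to level $s+g$. They are

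$$\rho(\xi)_s=\sum_{i_1,\dots,i_g}\xi_{i_1\dots i_g}\,G^{(s+1)}_{i_1}\cdots G^{(s+g)}_{i_g},\qquad0\le s\le K-g.$$

We call $s$ the *offset*. For $g=K$ we have $\langle\mathcal W,\xi\rangle=(\rho(\xi)_0)_{11}$.

**Definition A.1.** A subspace $\mathfrak h_g\subseteq\mathfrak g_g$ *fills windows of length $B$* if, for every interval $I\subseteq\{0,\dots,K-g\}$ with $|I|\le B$, the map

$$\mathfrak h_g\to(\mathbb R^{R\times R})^I,\qquad\xi\mapsto(\rho(\xi)_s)_{s\in I}$$

is onto. A graded subalgebra $\mathfrak h$ is *$f$-full* if $\mathfrak h_g$ fills windows of length $K$ for every $g\ge f$.

Equivalently, $\mathfrak h$ is $f$-full if every $E_{uv}$ with level difference $g\ge f$ lies in $\rho(\mathfrak h_g)$.

## B PROOFS FOR THE THEORETICAL RESULTS

### B.1 Proof of Theorem 4.1 (Lower bound)

We proceed in four steps. Step (i) shows that a Lie element invisible to the model is invisible to the target. Step (ii) describes one layer on the elements invisible to earlier layers. Step (iii) shows that generic cores fill windows. Step (iv) shows that fullness survives a narrow layer, at a controlled cost in degree.

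Write (2) as $dz=\sum_{i=0}^dX_i(z)\,d\omega^i$, with $z=z^{(L)}$ and initial point $z_0$. The vector fields $X_i$ are complete. Regard them as derivations, and let $\xi\mapsto X_\xi$ be the Lie homomorphism sending $x_i$ to $X_i$ for $i\in[d]$.

**Step (i): elimination of the read-out.**

**Lemma B.1.** *Suppose the stack computes $F_{\mathcal W}$. If $\xi\in\mathfrak g_K$ and $X_\xi(z_0)=0$, then $\langle\mathcal W,\xi\rangle=0$.*

*Proof.* Let $\gamma$ be a path with successive increments $s_1x_{i_1},\dots,s_px_{i_p}$, and put $\Phi_\gamma=\mathrm e^{s_pX_{i_p}}\circ\dots\circ\mathrm e^{s_1X_{i_1}}$. Traverse $\gamma$ in time $\varepsilon$ and then keep the input constant. The target value does not depend on $\varepsilon$. By continuous dependence of flows on parameters, the final state tends to $\mathrm e^{X_0}\Phi_\gamma z_0$ as $\varepsilon\to0$. Hence

$$F_{\mathcal W}(\gamma)=\psi(\Phi_\gamma z_0),\qquad\psi:=\Psi\circ\mathrm e^{X_0}.\tag{5}$$

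We show that $\psi$ is smooth on the orbit $O$ of $z_0$ under $X_1,\dots,X_d$. Given $z\in O$, choose fields $Y_k=(\Phi_k)_*X_{i_k}$, $k\in[n]$, that form a basis of $T_zO$. The map

$$(s_1,\dots,s_n)\mapsto\mathrm e^{s_nY_n}\circ\dots\circ\mathrm e^{s_1Y_1}z$$

is a local parametrization of $O$. Since $\mathrm e^{sY_k}=\Phi_k\circ\mathrm e^{sX_{i_k}}\circ\Phi_k^{-1}$, its value is $\Phi_{\gamma(s)}z_0$ for a path $\gamma(s)$ whose increments are affine in $s$. By (5), $\psi$ is a polynomial in these coordinates.

Now take $p=K$ in (5) and apply $\partial_{s_1}\cdots\partial_{s_K}$ at $s=0$. By Chen's identity, $\mathrm{Sig}(\gamma)=\exp(s_1x_{i_1})\cdots\exp(s_Kx_{i_K})$, so

$$\mathcal W_{i_1\dots i_K}=(X_{i_1}\cdots X_{i_K}\psi)(z_0).$$

By linearity, $\langle\mathcal W,\xi\rangle=(X_\xi\psi)(z_0)=0$. □

**Step (ii): each layer gives a banded representation.**

The fields $X_i$ project to the space of the variables $z^{(\ell)}$. Let $\mathfrak h^{(\ell)}_g$ consist of those $\xi\in\mathfrak g_g$ whose projected field vanishes at the initial point. The bracket of two fields vanishing at a point also vanishes there. Thus $\mathfrak h^{(\ell)}=\bigoplus_g\mathfrak h^{(\ell)}_g$ is a graded subalgebra. The projections to $z^{(0)}$ commute, so $\mathfrak h^{(0)}_g=\mathfrak g_g$ for $g\ge2$.

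Fix a layer $\ell$. Write $\hat h=(1,h^{(\ell)})$, with indices $0,\dots,N$ and initial value $\hat h_{\mathrm{in}}$.

**Lemma B.2.** *There is a homomorphism of real Lie algebras $\pi:\mathfrak h^{(\ell-1)}\to\mathbb C^{(N+1)\times(N+1)}$ such that, for $\xi\in\mathfrak h^{(\ell-1)}_g$:*

- *(a) column $0$ of $\pi(\xi)$ is zero;*
- *(b) for $j,k\ge1$, we have $\pi(\xi)_{jk}=0$ unless $0\le k-j\le g$;*
- *(c) $\xi\in\mathfrak h^{(\ell)}_g$ if and only if $\hat h_{\mathrm{in}}\pi(\xi)=0$.*

*Proof.* By (2),

$$X_i\hat h=\hat h\,S_i(z^{(\ell-1)}),\qquad S_i=\begin{pmatrix}0&b^{(\ell)}_i\\0&A^{(\ell)}_i\end{pmatrix}.$$

Induction and the product rule give $X_\xi\hat h=\hat h\,S_\xi(z^{(\ell-1)})$ for all $\xi\in\mathfrak g$, where

$$S_{[\xi,\eta]}=[S_\xi,S_\eta]+X_\xi S_\eta-X_\eta S_\xi .\tag{6}$$

Multiplication adds bandwidths, and differentiation preserves entries that vanish identically. So $S_\xi$ satisfies (a) and (b) at every point.

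Let $\pi(\xi)$ be the value of $S_\xi$ at the initial point. For $\xi,\eta\in\mathfrak h^{(\ell-1)}$, the last two terms of (6) vanish there, so $\pi$ is a homomorphism. Part (c) follows from the definition of $\mathfrak h^{(\ell)}$. □

**Step (iii): generic cores fill windows.**

Put $\kappa=\lceil\log R/\log q\rceil$. Then $d^\kappa\ge R$ and $\kappa\le R$.

**Lemma B.3.** *If $g>2\kappa$ and $\dim\mathfrak g_{g-2\kappa}>R^2(B+2\kappa)$, then $\mathfrak g_g$ fills windows of length $B$ for almost every choice of cores.*

*Proof.* Fix an interval $I$. Surjectivity means that some maximal minor is nonzero, and these minors are polynomials in the cores. It therefore suffices to find one successful choice of complex cores. We may extend the sequence of cores indefinitely beyond $K$. Put $g_0=g-2\kappa$ and $j=B+2\kappa$.

First treat all core entries as indeterminates. Let $r_k$ be the rank of the map sending $\eta\in\mathfrak g_{g_0}$ to $k$ consecutive blocks of $\rho(\eta)$. This rank does not depend on the first offset. We claim that

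$$r_{j+1}>r_j .\tag{7}$$

Otherwise, for every $s$, the three sets of offsets

$$\{s,\dots,s+j-1\},\qquad\{s,\dots,s+j\},\qquad\{s+1,\dots,s+j\}$$

give the same kernel. This kernel is then the common kernel of all blocks.

That common kernel is zero. Indeed, take $d^{g_0}$ blocks that use disjoint sets of cores, one for each word of length $g_0$. The cores can be specialized so that each block is the identity times the coefficient of its word in $\eta$. Injectivity at one specialization implies generic injectivity. Hence $\dim\mathfrak g_{g_0}=r_j\le R^2j$, contrary to the hypothesis. This proves (7).

Next, the products of $2\kappa$ consecutive generic cores span $\mathbb C^{R\times R}$. To see this, choose $R$ distinct words of length $\kappa$. Their prefix tree has at most $R$ nodes at each depth. It therefore defines $\kappa$ cores whose product along the $\beta$-th word is $E_{1\beta}$. Transposing and reversing gives cores that produce each $E_{\alpha1}$. Concatenating the two constructions produces each $E_{\alpha\beta}$.

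By Zariski density, we can choose cores in the division algebra $\mathcal D$ such that, for every $s\in I$:

- the map from $\mathfrak g_{g_0}$ to the blocks at offsets $s,\dots,s+j$ has rank $r_{j+1}$;
- the products $G^{(s+g_0+1)}_{i_1}\cdots G^{(s+g)}_{i_{2\kappa}}$ span $\mathbb C^{R\times R}$.

The block maps are now complexifications of $\mathbb Q$-linear maps into powers of $\mathcal D$, and complexification preserves rank. The map to offsets $s+1,\dots,s+j$ has rank at most $r_j$. By (7), there is a rational $\eta\in\mathfrak g_{g_0}$ with

$$\rho(\eta)_s\ne0,\qquad\rho(\eta)_{s+1}=\dots=\rho(\eta)_{s+j}=0 .$$

The block $\rho(\eta)_s$ lies in $\mathcal D$, so it is invertible.

For $\zeta$ of degree $k$ we have

$$\rho([\zeta,x_i])_t=\rho(\zeta)_t\,G^{(t+k+1)}_i-G^{(t+1)}_i\rho(\zeta)_{t+1}.$$

Bracket $\eta$ successively with $x_{i_1},\dots,x_{i_{2\kappa}}$. The result has the block $\rho(\eta)_sG^{(s+g_0+1)}_{i_1}\cdots G^{(s+g)}_{i_{2\kappa}}$ at offset $s$, and zero blocks at offsets $s+1,\dots,s+B$. Complex linear combinations give any block at $s$ while keeping those zeros. Prescribing the blocks of $I$ from right to left proves surjectivity. □

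**Step (iv): fullness survives a narrow layer.**

For integers $m\ge1$ and $w\ge a\ge1$, define

$$\Gamma=\binom{m(w-a)+m-1}{m-1}\left(\frac{R}{\mathrm e\,\big(\sqrt2(w+1)+1\big)}\right)^{m}.\tag{8}$$

**Lemma B.4** (One-layer step). *Let $f,r\ge1$ be integers and put $B=mw$. Suppose that*

- *(a) $\mathfrak h^{(\ell-1)}$ is $f$-full;*
- *(b) $\mathfrak h^{(\ell-1)}_g$ fills windows of length $B-a+1$ whenever $a\le g\le B$;*
- *(c) $\Gamma^r>6KRN\mathrm e^{f/w}$.*

*Then $\mathfrak h^{(\ell)}$ is $(2f+rB)$-full.*

*Proof.* Suppose fullness fails in some degree $n$ with $2f+rB\le n\le K$. Then a nonzero linear functional $\varphi$ on the block matrices of level difference $n$ vanishes on $\rho(\mathfrak h^{(\ell)}_n)$. By Lemma B.2(c), there is a column $p\in\mathbb C^{N+1}$ with

$$\varphi(\rho(\xi))=\operatorname{Re}\big(\hat h_{\mathrm{in}}\,\pi(\xi)\,p\big)\qquad\text{for all }\xi\in\mathfrak h^{(\ell-1)}_n .\tag{9}$$

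Let $s$ be the least offset on which $\varphi$ is nonzero. Choose vertices $u,u'$ of levels $s,s+n$ with $\varphi(E_{uu'})\ne0$. We evaluate (9) on a matrix of brackets and compare the ranks of the two sides.

*The brackets.* Put $M=rm$ and $t_k=s+f+kB$ for $0\le k\le r$. A *route* is a sequence of vertices $v_0,\dots,v_M$ such that:

- $v_0=(t_0,1)$ and $v_M=(t_r,1)$;
- $v_{km}$ has level $t_k$ for every $k$;
- every step raises the level by at least $a$.

The number of routes is

$$R^{M-1}\binom{m(w-a)+m-1}{m-1}^{r}.$$

The total rise of the odd-numbered steps takes at most $K$ values. Keep a family $\mathcal F$ containing at least a fraction $1/K$ of the routes, on which this total is constant.

If $km<j\le(k+1)m$, the $j$-th step of every route starts at a level in $J_k=\{t_k,\dots,t_k+B-a\}$. For each such step $(v,v')$, of rise $g$, use (b) to fix $\xi_{vv'}\in\mathfrak h^{(\ell-1)}_g$ such that $\rho(\xi_{vv'})$ agrees with $E_{vv'}$ on all rows with level in $J_k$. By (a), fix homogeneous elements $\xi_0,\xi_{M+1}\in\mathfrak h^{(\ell-1)}$ with

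$$\rho(\xi_0)=E_{uv_0},\qquad\rho(\xi_{M+1})=E_{v_Mu'} .$$

Let $P,Q\in\mathcal F$. For $j\in[M]$, let $\xi_j$ be the element attached to the $j$-th step of $P$ if $j$ is odd, and of $Q$ if $j$ is even. Set

$$\xi(P,Q)=[\cdots[[\xi_0,\xi_1],\xi_2],\dots,\xi_{M+1}].$$

By the choice of $\mathcal F$, the degrees of $\xi_1,\dots,\xi_M$ sum to $rB$. Hence $\xi(P,Q)\in\mathfrak h^{(\ell-1)}_n$. This bracket is a signed sum of $2^{M+1}$ products. Each is formed by starting from $\xi_0$ and attaching $\xi_1,\xi_2,\dots$ in turn on the left or on the right.

*Rank of the left side of (9).* If a factor stands to the left of $\xi_0$, the image of the product under $\rho$ is supported on offsets below $s$. So $\varphi$ annihilates it, and only $\rho(\xi_0)\rho(\xi_1)\cdots\rho(\xi_{M+1})$ contributes.

Multiply this product from left to right. Only row $u$ can be nonzero. After the factor $\rho(\xi_j)$, with $1\le j<M$, that row is either zero or the unit vector at the $j$-th vertex of the route that supplied $\xi_j$. The level of this vertex lies in the interval on which $\rho(\xi_{j+1})$ was prescribed. Thus the row survives the next factor exactly when $P$ and $Q$ have the same $j$-th vertex. Consequently

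$$\varphi\big(\rho(\xi(P,Q))\big)=\varphi(E_{uu'})\,\mathbf 1\{P=Q\},$$

and this matrix has rank $|\mathcal F|$.

*Rank of the right side of (9).* Since $\pi$ is a homomorphism, $\pi(\xi(P,Q))$ expands into the same $2^{M+1}$ orders. Fix an order $\sigma$. Let $k=k(\sigma)\ge1$ be the number of adjacent pairs of factors whose subscripts have opposite parity.

Expand the matrix product over the indices $j_1,\dots,j_k$ at these $k$ places. Each maximal run of factors of equal parity depends only on $P$ or only on $Q$. Every choice of indices therefore contributes a matrix of rank at most one.

By Lemma B.2(a), the indices must lie in $[N]$. The factor $\xi_{M+1}$ is always at an end, so the interior runs have total degree at most $D=f+rB$. By Lemma B.2(b), only sequences with

$$j_1\le j_2\le\dots\le j_k\le j_1+D$$

contribute. Put $y=w+1$ and $\theta=w/y$. Summing over the successive differences $\delta$, we find that the number of such sequences is at most

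$$N\sum_{\delta\in\mathbb Z_{\ge0}^{k-1}}\theta^{|\delta|-D}=N\theta^{-D}y^{k-1}\le N\mathrm e^{f/w+M}y^{k-1}.\tag{10}$$

We now sum over orders. Just before $\xi_j$ is attached, one end of the product is $\xi_{j-1}$. Say that the product has type I if both ends have parity opposite to $j$, and type II otherwise.

- From type I, both attachments increase $k$ by one and lead to type II.
- From type II, one attachment increases $k$ by one and leads to type I. The other leaves $k$ unchanged and leads to type II.

Give a product the weight $\sqrt2\,y^k$ in type I and $y^k$ in type II. The initial weight is $\sqrt2$, and each round of attachments multiplies the total by at most $\sqrt2y+1$. Hence

$$\sum_\sigma y^{k(\sigma)}\le\sqrt2\,(\sqrt2y+1)^{M+1}.\tag{11}$$

Taking real parts at most doubles the rank, and $\sqrt2(\sqrt2y+1)/y\le3$. Combining (9), (10) and (11) gives

$$|\mathcal F|\le6N\mathrm e^{f/w}\big(\mathrm e\,(\sqrt2y+1)\big)^M .$$

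With the lower bound on $|\mathcal F|$, this yields $\Gamma^r\le6KRN\mathrm e^{f/w}$, contradicting (c). □

We record two estimates for $\Gamma$. If $w>a$, the binomial coefficient in (8) is at least $(m(w-a))^{m-1}/(m-1)!$. Using $m!\le\mathrm e\sqrt m\,(m/\mathrm e)^m$, we obtain

$$\Gamma\ge\frac1{\mathrm e\,(w-a)\sqrt m}\left(\frac{R(w-a)}{\sqrt2(w+1)+1}\right)^m.\tag{12}$$

For $w=20a$, the expression in parentheses is at least $19R/(21\sqrt2+1)\ge0.618R\ge R^{0.3}$, because $R\ge2$. Thus

$$\Gamma\ge\frac{R^{0.3m}}{52\,a\sqrt m}\qquad\text{when }w=20a.\tag{13}$$

**Proof of (3).** Fix cores for which all of the finitely many nonvacuous conclusions of Lemma B.3 hold. This excludes a null set that does not depend on $L$ or $N$. Suppose a stack of depth $L$ and width $N$ computes $F_{\mathcal W}$, and put $\lambda=\log(NKR)$. All implied constants below are absolute.

By Witt's formula and Lemma B.3 with $B=K$, the algebra $\mathfrak h^{(0)}$ is $f_0$-full for

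$$f_0=2\kappa+6+\big\lceil2\log_d\big(R^2(K+2\kappa)\big)\big\rceil=O\big(\log(KR)/\log q\big).\tag{14}$$

*First layer.* Take $f=f_0$, $a=100\kappa$, $w=20a$ and $m=100$, so that $B=2\cdot10^5\kappa$. For $g\ge a$,

$$\dim\mathfrak g_{g-2\kappa}\ge d^{49\kappa}\ge R^{49}>R^2(B+2\kappa).$$

Lemma B.3 therefore gives hypothesis (b) of Lemma B.4. By (13), $\Gamma\ge R^{30}/(52000\,\kappa)\ge R$. Since $f_0=O(\lambda)$, hypothesis (c) holds for some $r=O(\lambda/\log R)$. Hence $\mathfrak h^{(1)}$ is $f_1$-full, with

$$f_1=2f_0+rB=O(\lambda/\log q).$$

*Later layers.* Suppose $\mathfrak h^{(\ell-1)}$ is $f_{\ell-1}$-full. If $f_{\ell-1}>K$, put $f_\ell=f_{\ell-1}$, for which fullness is vacuous. Otherwise take $a=f=f_{\ell-1}$, $w=20f$ and $r=1$. Then (b) follows from (a). By (13) and $a\le K$, hypothesis (c) holds for some $m=O(\lambda/\log R)$. In both cases $\mathfrak h^{(\ell)}$ is $f_\ell$-full, with

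$$f_\ell=O(\lambda/\log R)\,f_{\ell-1}.$$

If $K\ge f_L$, there is $\xi\in\mathfrak h^{(L)}_K$ with $\rho(\xi)=E_{(0,1),(K,1)}$. Then $X_\xi(z_0)=0$ and $\langle\mathcal W,\xi\rangle=1$, contradicting Lemma B.1. So, for an absolute constant $C_0$,

$$K<f_L\le\frac{(C_0\lambda)^L}{\log q\,(\log R)^{L-1}}.\tag{15}$$

This is (3) with $c=1/C_0$. □

### B.2 Proof of Theorem 4.1 (Upper bound)

Let $Y_t$ solve $dY=Y\Omega$ with $Y_0=I$, where $\Omega=\sum_{i=1}^d\rho(x_i)\,d\omega^i$. Its part of level difference $k$ is $Y^{(k)}_t=\rho\big(\mathrm{Sig}(\omega)^{(k)}_{0,t}\big)$. In particular, $F_{\mathcal W}$ is an entry of $Y^{(K)}_1$.

Say that a stack *reaches $f$* if $Y^{(0)}_t,\dots,Y^{(f-1)}_t$ are polynomial functions of its state. The initial variables $z^{(0)}$ reach $2$. A stack that reaches some $f>K$ computes $F_{\mathcal W}$.

**Lemma B.5.** *If a stack reaches $f$, then adding one layer of width at most $m(K+1)(\mathrm e fR)^m$ makes it reach $mf$. If $f=1$, the new layer has constant gates.*

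*Proof.* We use variation of constants. Put $U=\sum_{k<f}Y^{(k)}$. This matrix is unipotent, so $U^{-1}$ is also polynomial in the existing state. We have $dU=(U-Y^{(f-1)})\Omega$. Hence $Z=YU^{-1}$ satisfies

$$dZ=Z\Theta,\qquad Z_0=I,\qquad\Theta=Y^{(f-1)}\,\Omega\,U^{-1}.$$

Each entry of $\Theta$ is a combination of the $d\omega^i$ with coefficients polynomial in the existing state. These coefficients are constant if $f=1$. The entry $\Theta_{uv}$ is zero unless the level rises by at least $f$ from $u$ to $v$.

Picard iteration writes each off-diagonal entry $Z_{uv}$ as a sum of scalar iterated integrals

$$\int\Theta_{v_0v_1}\cdots\Theta_{v_{k-1}v_k}$$

over vertex sequences from $u$ to $v$. If the total rise is less than $mf$, then $k<m$. One chain of $k$ states computes each such integral. The number of sequences needed is at most

$$(K+1)R^m\sum_{k<m}\binom{mf}{k}\le(K+1)(\mathrm e fR)^m .$$

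These chains determine all entries of $Z$ with level difference below $mf$. The identity $Y=ZU$ then gives the same entries of $Y$. □

**Proof of (4).** Put $\Lambda=\big(K\log q\,(\log(KR))^{L-1}\big)^{1/L}$ and

$$m_1=\lfloor\Lambda/\log q\rfloor+1,\qquad m=\lfloor\Lambda/\log(KR)\rfloor+1 .$$

Then $m_1m^{L-1}>K$.

A first layer of width at most $m_1(K+1)(\mathrm e q)^{m_1}$ reaches $m_1$. If $q=R$, this is Lemma B.5 with $f=1$. If $q=d$, use one chain for each signature coordinate of order below $m_1$.

Now apply Lemma B.5 with multiplier $m$ at most $L-1$ times, stopping once $f>K$. Each added layer has width at most $m(K+1)(\mathrm eKR)^m$. The logarithm of every width is $O(\Lambda+\log(KR))$. □

**Proof of Corollary 4.3.** At polynomial width, $\lambda=O(\log K)$. Then (15) gives $\log K\le L(\log\log K+O(1))$. For the construction, iterate Lemma B.5 with $m=2$. □

### B.3 Proof of Theorem 4.2

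Put $b=2$ for unrestricted gates, and $b=1$ when the first layer has constant gates. Let $\nu=(K/b)^{1/L}$. Since $L$ is fixed, $\log K=o(\nu)$. In both cases $q=R$.

*Upper bound.* Start from $f=b$ and apply Lemma B.5 at most $L$ times with $m=\lfloor\nu\rfloor+1$. This suffices because $bm^L>K$. Every application has $f\le K$, and $f=b$ if $L=1$. Under either stated hypothesis, the logarithm of the width is at most $(1+o(1))\nu\log R$.

*Lower bound.* For almost every choice of cores, $\mathfrak g_b$ fills windows of length one. For $b=1$ this holds because $d\ge R^2$. For $b=2$, take

$$G^{(s+1)}_\alpha=E_{\alpha1},\qquad G^{(s+2)}_{R+\beta}=E_{1\beta}\qquad(\alpha,\beta\in[R]),$$

and set the other matrices of these two cores to zero. Then $\rho([x_\alpha,x_{R+\beta}])_s=E_{\alpha\beta}$, so the relevant minor is a nonzero polynomial. Fix cores that have this property and those used in the proof of (3).

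If $b=1$, the derivative terms in (6) vanish identically for the first layer. Its representation $\pi$ is then defined on all of $\mathfrak g$, and Lemma B.2(c) holds in degrees at least two. The proof of Lemma B.4 therefore applies to that layer with $\mathfrak g$ in place of $\mathfrak h^{(0)}$.

Fix $\varepsilon\in(0,1)$ and suppose a stack of width $N\le R^{(1-\varepsilon)\nu}$ computes $F_{\mathcal W}$. By (14), $f_0=O(\log K)=o(\nu)$.

For the first layer, apply Lemma B.4 with $f=f_0$, $a=w=b$ and $m=1$. Here $\Gamma\ge R/15$, so we may take $r=(1-\varepsilon+o(1))\nu$. This gives

$$f_1=(1-\varepsilon+o(1))\,b\nu .$$

For each later layer, take $a=f=f_{\ell-1}$, $w=f+\lceil f/\log R\rceil$ and $r=1$. Inductively $f\to\infty$ and $f\le K$, so $w=(1+o(1))f$. By (12),

$$\Gamma\ge\frac1{\mathrm eK\sqrt m}\left(\frac R{6\log R}\right)^m .$$

Hypothesis (c) thus holds with $m=(1-\varepsilon+o(1))\nu$, and

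$$f_\ell=2f+mw=(1-\varepsilon+o(1))\,\nu f_{\ell-1}.$$

It follows that $f_L=(1-\varepsilon+o(1))^LK<K$ for large $K$ and $R$. This contradicts Lemma B.1, as in the proof of (3). □

**Remark B.1** (An explicit witness). If $d\ge KR^2$, assign one letter to each elementary matrix of level difference one. Left-normed brackets then produce every $E_{uv}$ of positive level difference, so $\mathfrak g$ is $1$-full. The lower bounds use the cores only through Definition A.1, so they hold for these $0/1$ cores.

**Remark B.2** (Scope of the separation). The lower bounds require exact equality and smooth gates. They do not cover approximation to a prescribed error or models restricted to a fixed time grid. The constant $c$ is not optimized: within the CP class itself and for small $q$, the known bound $q^{\lfloor K/2\rfloor}$ is numerically larger than (3).
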